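\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\br}{\mathbf r}
\newcommand{\bQ}{\mathbf Q}

\title{A Sharp Degree Threshold for Two-Stage Bernoulli Saturation
Experiments under Worst-Case Network Interference}
\author{Claude}
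\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much network interference a two-stage randomized experiment
can tolerate when no exposure mapping is assumed. The experiment has $N$ units
in $n$ clusters of equal size, Bernoulli or complete randomization of clusters,
and Bernoulli randomization of units at one of two fixed saturations. Outcomes
are bounded, and risk is taken in the worst case over known networks whose
neighborhoods have at most $d\le N/n$ units. For the average outcome under each
saturation, and for the overall effect, we characterize the minimax mean squared
error up to a factor polynomial in $d$ and $\log N$. When $n=N^{\alpha+o(1)}$
with $0<\alpha<1$ and $d\sim\gamma\log N$, there is an explicit threshold
$\gamma^*$. Below it the minimax risk decays polynomially, and above it no
estimator is uniformly consistent. The threshold is attained by new weights that
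balance two Kullback--Leibler divergences, one for each stage of randomization.
In some designs, the inverse-probability, marginal Radon--Nikodym and
cluster-agnostic weights studied by He and Tchetgen Tchetgen all lose their
polynomial rate strictly earlier. When both saturations lie in $(0,1)$ and
neighborhoods meet $o(\log N)$ clusters, we also find the exact minimax
exponent. It passes continuously from the root-$N$ rate to the root-$n$ rate,
and on an interval of $\gamma$ all three of those weights are polynomially
suboptimal.
\end{abstract}

\section{Introduction}

A two-stage randomized trial \citep{Hudgens2008} first assigns a treatment
saturation to each of $n$ clusters and then randomizes the $N$ units at those
saturations. \citet{He2026} analyze such trials when interference follows a
known network that may cross cluster boundaries and outcomes are arbitrary
functions of the neighbors' treatments. They characterize all unbiased local
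linear weighted (LW) estimators and compare three of them, based on
inverse-probability-of-treatment (IPT), marginal Radon--Nikodym (MRN) and
complete Radon--Nikodym (CRN) weights. Under regularity conditions they obtain a
root-$n$ rate if every neighborhood meets boundedly many clusters. The CRN
weights, which they call cluster-agnostic, reach a root-$N$ rate if every
neighborhood has boundedly many units.

These guarantees are upper bounds. They do not say how large neighborhoods can
be before estimation becomes impossible, or whether any of the three weights is
the right one when neighborhoods grow. The following example illustrates our
answers.

\begin{example}[A trial with pure control clusters]\label{ex:intro}
As in the simulations of \citet{He2026}, let $70\%$ of the clusters be treated
at saturation $1/2$, and leave the others untreated. Take about $N^{1/4}$
clusters and neighborhoods of at most $\gamma\log N$ units. We wish to estimate
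the average outcome when nobody is treated, at a polynomial rate, uniformly over
networks and bounded outcomes. The H\'ajek IPT estimator does so up to
$\gamma\approx0.21$ and the MRN estimator up to $\gamma\approx1.39$. The CRN
estimator cannot do so beyond $\gamma\approx2.06$. A different member of the
same class of weights does so up to $\gamma\approx2.32$. Beyond that value there
are networks on which no estimator has a smaller limiting worst-case risk than
the constant zero.
\end{example}

The explanation is that a weight must be stable at two levels. The experiment
provides $N$ draws of unit treatments but only $n$ draws of cluster treatments.
A weight that emphasizes unusual cluster assignments uses up the smaller
sample, and one that ignores cluster assignments uses up the larger. We write
weights as couplings between the cluster assignment and the target regime, and
measure the two demands by Kullback--Leibler divergences. Balancing them gives
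the degree threshold for all estimators, including nonlinear and biased ones.

We also give a finite-sample formula for the worst-case minimax risk, in terms
of an effective sample size for each event in a neighborhood. The root-$N$ and
root-$n$ rates are two regimes of this formula, and it describes the
transitions between and beyond them.

Throughout, clusters have equal size, units are randomized independently given
the cluster assignments, and outcomes are bounded. The design is fixed and the
network is the worst one in a degree class. A particular network can be easier.

\section{Related works and contributions}

\citet{Leung2025}, \citet{Lu2026} and \citet{He2026} develop estimators and
inference under cross-cluster interference. We use the model, the estimands and
the class of weights of \citet{He2026}, and supply lower bounds and optimal
weights for growing neighborhoods.

Design-based minimax theory under interference is recent. \citet{Kandiros2026}
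bound the risk for contrasts of two exposures when both the design and the
estimator are chosen after seeing the network. Such designs can handle
polynomial degrees, so our logarithmic threshold is a property of the two-stage
design. The closest general lower bounds are those of \citet{Karwa2026}. They
cover fixed designs and policy estimands, and bound the risk through the
probability that a set of potential outcomes is entirely unobserved. They also
give a randomized-saturation example in which Horvitz--Thompson estimation is
not rate optimal. The last step of our impossibility proof is the one-set case
of their bound. What we add is the least favorable network and set, together
with estimators that match the resulting constant. To our knowledge, neither the
threshold nor the exponents below were known.

Our upper bounds borrow from importance sampling. \citet{Chatterjee2018} show
that, for independent draws with a concentrated log likelihood ratio, the
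required sample size is the exponential of a Kullback--Leibler divergence. We
adapt their truncation argument to two levels. Dividing a target among sampling
distributions is the idea of multiple importance sampling \citep{Veach1995}, in
which MRN weights correspond to the balance heuristic. Having one entropy
constraint for each level of a hierarchy is familiar from the generalized random
energy model \citep{Derrida1985}. Truncating large weights and handling the
remainder by a second estimator follows \citet{Ionides2008} and
\citet{Wang2017}. \citet{Ma2022} prove that such a rule is minimax for bandits
with independent observations. The quantity $\varepsilon^2$ in \eqref{eq:eps}
plays the role of their minimax risk within a single cluster.

Our contributions are as follows.
\begin{enumerate}
\item[(i)] \textit{A finite-sample minimax formula.} Theorem~\ref{thm:finite}
determines the worst-case minimax risk up to a factor $O(d^4\log N)$ and shows
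that local LW estimators attain it up to that factor.
\item[(ii)] \textit{The rates between root-$N$ and root-$n$.} For interior
saturations and neighborhoods meeting $o(\log N)$ clusters,
Theorem~\ref{thm:few} gives the exact exponent and an explicit unbiased
estimator that attains it.
\item[(iii)] \textit{A sharp degree threshold.} Theorem~\ref{thm:threshold}
locates the limit of uniformly consistent estimation with no restriction on how
neighborhoods spread over clusters. Proposition~\ref{prop:family} shows where
the existing weights fail.
\end{enumerate}

\section{Setup and identification}

There are $n$ clusters of $m$ units each, and $N=nm$. Cluster $i$ has assignment
$C_i\in\{0,1\}$ and unit $u$ has treatment $W_u\in\{0,1\}$. We collect these in
vectors $\mathbf C$ and $\mathbf W$.

\begin{assumption}[Treatment mechanism]\label{ass:design}
Fix $\pi_1\in(0,1)$, $\pi_0=1-\pi_1$ and distinct $p_0,p_1\in[0,1]$, and let
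$n\ge1/\pi_1$. Either the $C_i$ are independent Bernoulli$(\pi_1)$ variables, or
$\mathbf C$ is uniform over vectors with $\lfloor\pi_1n\rfloor$ ones. Given
$\mathbf C$, the $W_u$ are independent, with law
$\phi_{C_i}=\mathrm{Bernoulli}(p_{C_i})$ in cluster $i$.
\end{assumption}

In both designs $P(C_i=c)\ge\pi_c/2$. We write $\lesssim$ for an inequality up
to a constant depending only on $(\pi_1,p_0,p_1)$, and $\phi_z^r$ for the
$r$-fold product of $\phi_z$. Logarithms are natural unless marked, and
$\kl(q\|p)$ is the Kullback--Leibler divergence between Bernoulli laws.

\begin{assumption}[Neighborhood interference]\label{ass:network}
Let $1\le k\le d\le m$ and $k\le n$. The units form a known undirected network
in which each neighborhood $\mathcal N_u$, including $u$ itself, has at most $d$
units and meets at most $k$ clusters. The observed outcome of $u$ is
$Y_u(\mathbf W_{\mathcal N_u})$, where $Y_u$ is a fixed unknown function with
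values in $[-1,1]$.
\end{assumption}

Let $\mathcal G(d,k)$ be this class of networks. The estimands are the marginal
population average potential outcomes and the overall effect,
\[
\tau_z=\frac1N\sum_u\E_{\phi_z}[Y_u]\quad(z=0,1),\qquad \tau_O=\tau_1-\tau_0,
\]
where all treatments are independent with law $\phi_z$ under $\E_{\phi_z}$. For
$z\in\{0,1,O\}$ define
\[
R_z(d,k)=\max_{G\in\mathcal G(d,k)}\ \inf_{\hat\tau}\ \sup_{Y}\
\E(\hat\tau-\tau_z)^2 .
\]
The infimum is over all functions of $G$, $\mathbf C$, $\mathbf W$ and the
observed outcomes. The \emph{worst-case risk} of a given estimator is its
largest mean squared error over $G\in\mathcal G(d,k)$ and $Y$.

A neighborhood with $r_1,\dots,r_\ell\ge1$ units in $\ell$ distinct clusters has
\emph{profile} $\br=(r_1,\dots,r_\ell)$. We consider only profiles with
$\ell\le k$ and $|\br|=\sum_ir_i\le d$. The profile determines the joint law of
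the local assignments $C\in\{0,1\}^\ell$ and $W\in\Omega=\{0,1\}^{|\br|}$. Let
$P_c$ be the product law of $W$ given $C=c$, and let $a_z=\phi_z^{|\br|}$ be the
target law. Put $L_c(w)=a_z(w)/P_c(w)\in[0,\infty]$, with $0/0=0$ here and
below.

A nonnegative weight $\beta(C,W)$ for each profile defines the LW estimator and
its H\'ajek version,
\[
\hat\tau_{\mathrm{LW}}=\frac1N\sum_u\beta_uY_u,\qquad
\hat\tau_{\mathrm H}=\frac{\hat\tau_{\mathrm{LW}}}{S},\qquad
S=\frac1N\sum_u\beta_u .
\]
We call $\beta$ \emph{unbiased} if $\E[\beta\,1\{W=w\}]=a_z(w)$ for all $w$.
This is the identification condition of \citet{He2026}, and it makes
$\hat\tau_{\mathrm{LW}}$ unbiased for $\tau_z$. Their three examples are
\[
\beta^{\mathrm{IPT}}=\frac{1\{C=z\mathbf 1\}}{P(C=z\mathbf 1)},\qquad
\beta^{\mathrm{MRN}}=\frac{a_z(W)}{\sum_cP(C=c)P_c(W)},\qquad
\beta^{\mathrm{CRN}}=L_C(W).
\]
The last is unbiased only when $\phi_z\ll\phi_{1-z}$.

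\section{Estimation and minimax properties}

\subsection{A finite-sample characterization}

For a profile $\br$ and an event $A\subseteq\Omega$, define
\[
h(A)=\E\left[\frac{mP_C(A)}{1+mP_C(A)}\right],\qquad
\neff(A)=\frac{n\,h(A)}{1-h(A)} .
\]
Thus $1+\neff(A)/n$ is the harmonic mean of $1+mP_C(A)$. If $P_c(A)$ does not
depend on $c$, then $\neff(A)=NP(W\in A)$. If $A$ is impossible under a constant
fraction of the cluster assignments, then $\neff(A)=O(n)$. Set
\[
\Psi_z(d,k)=\max_{\br}\ \max_{A\subseteq\Omega}\ \frac{a_z(A)^2}{1+\neff(A)}
\quad(z=0,1),\qquad \Psi_O=\max(\Psi_0,\Psi_1).
\]

\begin{theorem}[Minimax risk]\label{thm:finite}
Under Assumptions~\ref{ass:design} and~\ref{ass:network}, for
$z\in\{0,1,O\}$,
\[
k^{-2}\,\Psi_z(d,k)\ \lesssim\ R_z(d,k)\ \lesssim\ dk\log N\;\Psi_z(d,k).
\]
The upper bound is attained by an LW estimator with nonnegative weights when
$z\in\{0,1\}$, and by the difference of two such estimators when $z=O$.
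\end{theorem}

An important part of $\Psi_z$ comes from neighborhoods that lie inside one
cluster. For $z\in\{0,1\}$ put
\begin{equation}\label{eq:eps}
\varepsilon^2=\max_{B\subseteq\{0,1\}^d}
\frac{\phi_z^d(B)^2}{1+m\phi_{1-z}^d(B)}\ \ge\ \frac1{2m}.
\end{equation}
For the profile $(d)$ we have $1-h(B)\gtrsim1/(1+m\phi_{1-z}^d(B))$, and always
$1+\neff\le n/(1-h)$. Hence $\varepsilon^2/n\lesssim\Psi_z(d,1)$, and the theorem
with $k=1$ gives
\begin{equation}\label{eq:within}
\min\{R_z(d,k),R_O(d,k)\}\ \gtrsim\ \varepsilon^2/n .
\end{equation}

\begin{remark}
The root-$N$ result of \citet{He2026} assumes bounded degree and overlap between
the two regimes. Both are necessary in the worst case when $m\to\infty$. Let $B$
be the event that the treated fraction is at least as close to $p_z$ as to
$p_{1-z}$. Hoeffding's inequality and \eqref{eq:within} give
$NR_z\gtrsim\min\{m,e^{d(p_1-p_0)^2/2}\}$. If $\phi_z\not\ll\phi_{1-z}$, then
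$\varepsilon\gtrsim1$ and $R_z\gtrsim1/n$.
\end{remark}

For the rest of this section we work in the following regime, in which the two
bounds of Theorem~\ref{thm:finite} differ by a factor $N^{o(1)}$.

\begin{assumption}[Growth rates]\label{ass:growth}
As $N\to\infty$, $\log n/\log N\to\alpha\in(0,1)$ and
$d/\log N\to\gamma\in(0,\infty)$.
\end{assumption}

In this regime both cluster designs satisfy, uniformly over profiles and $c$,
\begin{equation}\label{eq:product}
P(C=c)=\bigl(1+O(d^2/n)\bigr)\prod_{i=1}^\ell\pi_{c_i}.
\end{equation}

\subsection{Neighborhoods that meet few clusters}

Suppose $p_0,p_1\in(0,1)$. Fix $z\in\{0,1\}$, write $p=p_z$ and $p'=p_{1-z}$,
and define
\[
D=\log\left(\frac{p^2}{p'}+\frac{(1-p)^2}{1-p'}\right),\quad
\bar q=\frac{p^2}{p'}e^{-D},\quad
\gamma_-=\frac{1-\alpha}{\kl(\bar q\|p')},\quad
\gamma_+=\frac{1-\alpha}{\kl(p\|p')} .
\]
Since $p$ lies strictly between $p'$ and $\bar q$, we have $\gamma_-<\gamma_+$.
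The following weight truncates the CRN weight and restores the lost mass with an
IPT term:
\begin{equation}\label{eq:hybrid}
\beta=L_C(W)\,1\{L_C(W)\le m\varepsilon\}
+\frac{1\{C=z\mathbf 1\}}{P(C=z\mathbf 1)}
\sum_cP(C=c)\,1\{L_c(W)>m\varepsilon\}.
\end{equation}

\begin{theorem}[Exact exponent]\label{thm:few}
Suppose Assumptions~\ref{ass:design}, \ref{ass:network} and~\ref{ass:growth}
hold, $p_0,p_1\in(0,1)$ and $k=o(\log N)$. Let
\[
\zeta_z=\min_{0\le q\le1}\Bigl[\,2\gamma\kl(q\|p)
+\max\{\alpha,\ 1-\gamma\kl(q\|p')\}\Bigr].
\]
\begin{enumerate}
\item[(i)] $R_z=N^{-\zeta_z+o(1)}$ and $R_O=N^{-\min(\zeta_0,\zeta_1)+o(1)}$.
The weight \eqref{eq:hybrid} is unbiased, and its LW estimator has worst-case
risk $N^{-\zeta_z+o(1)}$.
\item[(ii)] $\zeta_z=1-\gamma D$ for $\gamma\le\gamma_-$, and $\zeta_z=\alpha$
for $\gamma\ge\gamma_+$. For $\gamma_-<\gamma<\gamma_+$ we have
$\zeta_z>\max(\alpha,1-\gamma D)$.
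\item[(iii)] If $\gamma_-<\gamma<\gamma_+$, there is $\delta>0$ such that the
IPT, MRN and CRN estimators of $\tau_z$, in both LW and H\'ajek form, have
worst-case risk at least $N^{-\zeta_z+\delta}$ for large $N$.
\end{enumerate}
\end{theorem}

\begin{remark}
The lower bounds in this theorem use networks without cross-cluster edges, which
satisfy the cluster-level complexity condition of \citet{He2026}. Under that
condition, the exponent of their root-$n$ rate can therefore be improved exactly
when $\gamma<\gamma_+$. The boundary is $d\sim\log m/\kl(p\|p')$.
\end{remark}

\subsection{Arbitrary networks}

We now take $k=d$ and allow all distinct $p_0,p_1\in[0,1]$. Fix $z\in\{0,1\}$.
One cluster together with $r$ of its units has reference law
$\Pi_r(c,w)=\pi_c\phi_c^r(w)$ on $\{0,1\}\times\{0,1\}^r$. For a law
$Q\ll\Pi_r$ with marginals $Q_C$ and $Q_W$, put
\[
U(Q)=\kl(Q_C(1)\|\pi_1),\qquad V(Q)=\KL(Q\|\Pi_r),\qquad
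\Gamma_r(Q)=\frac1r\max\left\{\frac{U(Q)}\alpha,\ V(Q)\right\}.
\]
The function $\Gamma_r$ is convex and continuous. Let
$\mathcal Q_r=\{Q\ll\Pi_r:Q_W=\phi_z^r\}$, and define
\begin{equation}\label{eq:gammastar}
\frac1{\gamma_z^*}=\sup_{r\ge1}\ \min_{Q\in\mathcal Q_r}\Gamma_r(Q),\qquad
\gamma_O^*=\min(\gamma_0^*,\gamma_1^*).
\end{equation}
The coupling $1\{c=z\}\phi_z^r(w)$ has $\Gamma_r=\log(1/\pi_z)/(\alpha r)$, and
$\Pi_1\notin\mathcal Q_1$. Hence $0<\gamma_z^*<\infty$, and the supremum is
attained. Computing it requires only finitely many convex programs.

A family $\bQ=(Q_r)_{r\ge1}$ with $Q_r\in\mathcal Q_r$ defines the
\emph{coupling weight} and a critical value
\[
\beta^{\bQ}(c,w)=\frac{\prod_{i=1}^\ell Q_{r_i}(c_i,w_i)}{P(C=c)\,P_c(w)},
\qquad
\gamma(\bQ)=\frac1{\sup_r\Gamma_r(Q_r)},
\]
where $w_i$ is the part of $w$ in the $i$th cluster. This weight is unbiased for
large $N$. The IPT, MRN and (when $\phi_z\ll\phi_{1-z}$) CRN weights correspond
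to
\[
Q_r(c,w)=1\{c=z\}\phi_z^r(w),\qquad \Pi_r(c\mid w)\phi_z^r(w),\qquad
\pi_c\phi_z^r(w).
\]
The correspondence is exact under Bernoulli cluster randomization. Under
complete randomization it holds up to a factor $1+o(1)$, by \eqref{eq:product}.

Let $\bQ^*$ consist of a minimizer in \eqref{eq:gammastar} for each
$r\le\gamma_z^*\log(1/\pi_z)/\alpha$, and of the IPT coupling for each larger
$r$. Then $\gamma(\bQ^*)=\gamma_z^*$.

\begin{theorem}[Sharp degree threshold]\label{thm:threshold}
Suppose Assumptions~\ref{ass:design}, \ref{ass:network} and~\ref{ass:growth}
hold with $k=d$, and let $z\in\{0,1,O\}$.
\begin{enumerate}
\item[(i)] If $\gamma<\gamma_z^*$, then $R_z=O(N^{-\delta})$ for some
$\delta>0$. This is attained by the H\'ajek estimator with weights
$\beta^{\bQ^*}$, or by the difference of two such estimators when $z=O$.
\item[(ii)] If $\gamma>\gamma_z^*$, then $\liminf R_z\ge1$. For $z\in\{0,1\}$,
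this is the worst-case risk of the constant zero.
\end{enumerate}
\end{theorem}

The next result contains part (i) and also applies to the existing weights.

\begin{proposition}[Range of a coupling weight]\label{prop:family}
Under the assumptions of Theorem~\ref{thm:threshold}, let $z\in\{0,1\}$ and
consider the H\'ajek estimator with weights $\beta^{\bQ}$.
\begin{enumerate}
\item[(i)] If $\gamma<\gamma(\bQ)$ and the ratios $Q_r/\Pi_r$ are bounded
uniformly in $r$, its worst-case risk is $O(N^{-\delta})$ for some $\delta>0$.
\item[(ii)] If $\gamma>\gamma(\bQ)$, its worst-case risk is at least
$N^{-o(1)}$. The same holds for any weights within a constant factor of
$\beta^{\bQ}$.
\end{enumerate}
\end{proposition}

The boundedness condition holds for $\bQ^*$, IPT and MRN. Multiplying the
weights by factors $1+O(d^2/n)$ changes a H\'ajek estimator by $O(d^2/n)$, so
part (i) covers IPT and MRN under both cluster designs. For CRN we claim only
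part (ii).

For a pure control arm, all of these quantities are explicit, as is the minimax
exponent over arbitrary networks.

\begin{corollary}[Pure control]\label{cor:pure}
Under the assumptions of Theorem~\ref{thm:threshold}, let $p_0=0<p_1<1$ and
$\lambda=-\log(1-p_1)$.
\begin{enumerate}
\item[(i)] $R_0=N^{-\zeta+o(1)}$, where
$\zeta=(1-\alpha-\gamma\lambda)_++(\alpha-\chi)_+$ and
\[
\chi=\min_{0\le q\le1}
\bigl\{\gamma\kl(q\|\pi_1)+(\gamma\lambda q-1+\alpha)_+\bigr\}.
\]
\item[(ii)] $1/\gamma_0^*=\min_{0\le q\le1}
\max\{\kl(q\|\pi_1)/\alpha,\ \kl(q\|\pi_1)+\lambda q\}$.
\item[(iii)] Let $q_M=\pi_1(1-p_1)/(1-\pi_1p_1)$. If
$\alpha<\kl(q_M\|\pi_1)/\{-\log(1-\pi_1p_1)\}$, then IPT, MRN and CRN all have
$\gamma(\bQ)<\gamma_0^*$.
\end{enumerate}
\end{corollary}

\begin{remark}
As $\gamma$ increases, the exponent in (i) falls linearly from $1$ to $\alpha$.
It stays at $\alpha$ for
$(1-\alpha)/\lambda\le\gamma\le(1-\alpha)/(\pi_1\lambda)$, and then falls to
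zero at $\gamma_0^*$.
\end{remark}

\section{Numerical illustration}

Table~\ref{tab:values} evaluates the formulas above for $\tau_0$ in the design
of Example~\ref{ex:intro}. The entries are asymptotic constants, not simulation
results. The IPT value is $\alpha/\log(1/0.3)$ and the CRN value is
$1/(0.7\log2)$. The MRN value is approximately $\min(5.568\alpha,\,2.321)$,
where the first term comes from $r=5$ and the second from $r=1$.

\begin{table}[h]
\centering
\caption{Critical values for $\tau_0$ when $\pi_1=0.7$, $p_0=0$ and $p_1=1/2$.}
\label{tab:values}
\begin{tabular}{lcccc}
\toprule
$\alpha$ & IPT & MRN & CRN (upper bound) & Optimal $\gamma_0^*$\\
\midrule
$1/20$ & 0.04 & 0.28 & 2.06 & 2.28\\
$1/4$  & 0.21 & 1.39 & 2.06 & 2.32\\
$2/3$  & 0.55 & 2.32 & 2.06 & 2.32\\
\bottomrule
\end{tabular}
\end{table}

The simulations of \citet{He2026} use $\alpha=2/3$ and favor MRN, which is
threshold optimal there. They also show that MRN has the smallest unit-level
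variance among unbiased weights. Nevertheless its range shrinks to zero with
$\alpha$, while $\gamma_0^*$ stays above $2.06$.

\section{Constructing weights from maximum flows}

This section gives the main tool for the upper bound in
Theorem~\ref{thm:finite}. Truncating the CRN weight leaves a residual part $\mu$
of the target law unestimated. The IPT term in \eqref{eq:hybrid} assigns all of
$\mu$ to the single cluster assignment $z\mathbf 1$, at a cost exponential in
$k$. We instead distribute $\mu$ over all cluster assignments.

A bound on $\beta$ and a bound on $\E[\beta\mid C]$ are two layers of capacity
constraints in a flow network. Its cuts are described by
\[
\tilde h(A)=\E\min\{1,mP_C(A)\},\qquad h(A)\le\tilde h(A)\le2h(A).
\]
The events that obstruct the flow are thus the same events that give the lower
bounds.

\begin{proposition}[Flow weights]\label{prop:flow}
Fix a profile, a measure $\mu$ on $\Omega$ and $\Delta>0$ such that
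$\mu(A)^2\le\Delta\{1+n\tilde h(A)\}$ for every $A$. Let
$J=\lceil\frac12\log_2n\rceil$. There is a nonnegative weight $\beta'$ such that
$\nu(w)=\E[\beta'1\{W=w\}]$ satisfies $\nu\le\mu$ and
\[
\mu(\Omega)-\nu(\Omega)\le2\sqrt\Delta,\qquad
\E[\beta'^2]\le16JN\Delta,\qquad
\E\bigl[\E(\beta'\mid C)^2\bigr]\le16Jn\Delta .
\]
\end{proposition}

\section{Proof}

Auxiliary lemmas are stated where they are first needed and proved in
Section~\ref{sec:aux}.

All lower bounds use the following \emph{block network} $G_{\br}$. Form
$n'=\lfloor n/\ell\rfloor$ disjoint blocks of $\ell$ clusters. In each block
form $m'=\lfloor m/\max_ir_i\rfloor$ disjoint cliques, each with $r_i$ units from
the $i$th cluster of the block. All remaining units are isolated. Then
$G_{\br}\in\mathcal G(d,k)$, and the fraction of units in cliques is
$\kappa=n'm'|\br|/N\ge1/(4k)$. We write $W_K$ for the treatments in clique $K$.

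\subsection{Proof of the finite-sample theory}

\subsubsection{Proof of Proposition~\ref{prop:flow}}

\begin{proof}
Given a measure $\mu'$ on $\Omega$ and $t>0$, consider the flow network with
edges and capacities
\[
\text{source}\to w:\ \mu'(w),\qquad
w\to c:\ tmP(C=c)P_c(w),\qquad
c\to\text{sink}:\ tP(C=c).
\]
Among cuts whose source side meets $\Omega$ in $A$, the smallest capacity is
$\mu'(\Omega\setminus A)+t\tilde h(A)$. The maximum flow equals the minimum cut
\citep{Ford1956}, so a maximum flow leaves mass
$\max_A\{\mu'(A)-t\tilde h(A)\}$ unsent. Divide the flow on the edge $w\to c$ by
$P(C=c)P_c(w)$. This gives a weight $\beta$ with $0\le\beta\le tm$ and
$\E[\beta\mid C]\le t$, for which $\E[\beta1\{W=w\}]$ is the flow through $w$.

Start with $\mu_0=\mu$. For $j=1,\dots,J$, apply this construction to
$\mu_{j-1}$ with $t_j=2^j\sqrt{n\Delta}$. Call the weight $\beta^{(j)}$ and the
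unsent measure $\mu_j$. Since $\mu_{j-1}\le\mu$,
\[
\mu_j(\Omega)\le\sup_{x\ge0}\bigl\{\sqrt\Delta+\sqrt{n\Delta x}-t_jx\bigr\}
=\sqrt\Delta+2^{-j-2}\sqrt{n\Delta}.
\]
Also $\mu_0(\Omega)\le2\sqrt{n\Delta}$ and $2^{J-1}\le\sqrt n\le2^J$. It follows
that $\mu_J(\Omega)\le2\sqrt\Delta$ and that
$t_j\E\beta^{(j)}\le t_j\mu_{j-1}(\Omega)\le4n\Delta$ for $1\le j\le J$.

Let $\beta'=\sum_j\beta^{(j)}$, so that $\nu=\mu-\mu_J$. Because
$\sum_{i\le j}t_i\le2t_j$,
\[
\beta'^2\le2\sum_j\beta^{(j)}\sum_{i\le j}\beta^{(i)}
\le4m\sum_jt_j\beta^{(j)} .
\]
Taking expectations gives $\E\beta'^2\le16JN\Delta$. The same calculation with
$\E[\beta^{(j)}\mid C]\le t_j$ in place of $\beta^{(j)}\le t_jm$ gives the last
bound.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:finite}}

We use three lemmas.

\begin{lemma}[Two-level variance bound]\label{lem:var}
Let $G\in\mathcal G(d,k)$, and let each $X_u$ be a function of the local
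assignments $(C,W)$ of $u$. Then
\[
\Var\Bigl(\frac1N\sum_uX_u\Bigr)\le\frac dN\max_u\E X_u^2
+\frac{4dk}n\max_u\Var\bigl(\E[X_u\mid\mathbf C]\bigr).
\]
\end{lemma}

\begin{lemma}[Truncation]\label{lem:trunc}
For every profile and every $c$,
\[
a_z(L_c>m\varepsilon)\le2\varepsilon,\qquad
\sum_{w:\,L_c(w)\le m\varepsilon}P_c(w)L_c(w)^2\le m\varepsilon^2(2+\log m).
\]
\end{lemma}

\begin{lemma}[Partially observed signs]\label{lem:signs}
Let $\theta$ be uniform on $[-1,1]$ and, given $\theta$, let
$\xi_1,\dots,\xi_s$ be independent signs with mean $\theta$. Suppose they are
observed on an independent random set of indices with expected size $s\rho$.
Then the Bayes risk for their average under squared loss is at least
$(1-\rho)/\{3(1+s\rho)\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\textbf{Upper bound.} It suffices to treat $z\in\{0,1\}$. For each profile put
\[
\beta^{(0)}=L_C(W)1\{L_C(W)\le m\varepsilon\},\qquad
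\mu(w)=a_z(w)\sum_cP(C=c)1\{L_c(w)>m\varepsilon\}.
\]
Then $\E[\beta^{(0)}1\{W=w\}]=a_z(w)-\mu(w)$, and
$\mu(\Omega)\le2\varepsilon$ by Lemma~\ref{lem:trunc}.

Let $\beta'\ge0$ be any weight with $\nu(w)=\E[\beta'1\{W=w\}]\le\mu(w)$, and
put $X_u=(\beta^{(0)}_u+\beta'_u)Y_u$. By Lemma~\ref{lem:trunc},
\begin{gather*}
\bigl|\E X_u-\E_{\phi_z}Y_u\bigr|\le\mu(\Omega)-\nu(\Omega),\qquad
\bigl|\E[X_u\mid\mathbf C]-\E_{\phi_z}Y_u\bigr|
\le2\varepsilon+\E[\beta'\mid C],\\
\E X_u^2\le2m\varepsilon^2(2+\log m)+2\E\beta'^2 .
\end{gather*}
Lemma~\ref{lem:var} therefore bounds the worst-case risk of $N^{-1}\sum_uX_u$ by
a constant times
\begin{equation}\label{eq:risk}
dk\log N\,\frac{\varepsilon^2}n+\max_{\br}\Bigl\{
\bigl(\mu(\Omega)-\nu(\Omega)\bigr)^2+\frac dN\E\beta'^2
+\frac{dk}n\E\bigl[\E(\beta'\mid C)^2\bigr]\Bigr\}.
\end{equation}

Set $\Delta=\max(2\Psi_z,8\varepsilon^2/n)$. The direct calculation following
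\eqref{eq:eps} shows that $\Delta\lesssim\Psi_z$. If $h(A)\le1/2$, then
$\mu(A)^2\le a_z(A)^2\le\Psi_z\{1+2nh(A)\}$. If $h(A)>1/2$, then
$\mu(A)^2\le4\varepsilon^2\le n\Delta h(A)$. So Proposition~\ref{prop:flow}
applies, and with its weight \eqref{eq:risk} is $\lesssim dk\log N\,\Psi_z$.

\medskip\noindent
\textbf{Lower bound.} Fix $\br$ and $A$, abbreviate $h=h(A)$, and write
$a_O=a_1-a_0$. On $G_{\br}$, give every unit in clique $K$ the outcome
$\xi_K1\{W_K\in A\}$, where $\xi_K\in\{-1,1\}$. Give isolated units the outcome
zero. Then $\tau_z=\kappa a_z(A)\bar\xi$, where $\bar\xi$ is the average sign.
The sign $\xi_K$ is observed exactly when $W_K\in A$. We claim that
\begin{equation}\label{eq:oneevent}
R_z\gtrsim\kappa^2a_z(A)^2/\{1+\neff(A)\}\qquad(z\in\{0,1,O\}).
\end{equation}

If $h\le1/4$, give all cliques in a block the same sign, and put the prior of
Lemma~\ref{lem:signs} on the $n'$ block signs. A union bound given $\mathbf C$
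shows that each is observed with probability at most
$\tilde h(A)\le2h\le1/2$. The Bayes risk for $\bar\xi$ is at least
$1/\{6(1+2nh)\}$, which proves \eqref{eq:oneevent}.

For any value of $h$, we may instead put that prior on the clique signs within
each block, independently across blocks. The posterior then factorizes over
blocks. Applying Lemma~\ref{lem:signs} to each block given $\mathbf C$ yields
\begin{equation}\label{eq:second}
R_z\ge\frac{\kappa^2a_z(A)^2}{3n}\,\E\left[\frac{1-P_C(A)}{1+mP_C(A)}\right]
\ge\frac{\kappa^2a_z(A)^2}{3n}\Bigl(1-h-\frac1m\Bigr).
\end{equation}
Apply the first inequality to the profile $(1)$ and a singleton $\{x\}$ with
$a_z(\{x\})\ne0$. Since $p_0\ne p_1$, we have $P(W_u\ne x)\gtrsim1$, and so
$R_z\gtrsim1/N$. Hence \eqref{eq:second} gives
$R_z\gtrsim\kappa^2a_z(A)^2(1-h)/n$ for every $\br$ and $A$. If $h>1/4$, then
$1/\{1+\neff(A)\}\le4(1-h)/n$, and \eqref{eq:oneevent} follows. This proves the
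lower bound for $z\in\{0,1\}$.

For the overall effect, fix $z\in\{0,1\}$, $\br$ and $A$. It suffices to find
$A'$ with $|a_O(A')|\gtrsim a_z(A)$ and $P_c(A')\lesssim P_c(A)$ for all $c$.
Indeed, the second property gives $h(A')\lesssim h(A)$ and
$1-h(A')\gtrsim1-h(A)$, so $\neff(A')\lesssim\neff(A)$, and we can apply
\eqref{eq:oneevent} to $A'$.

Restrict $A$ to the support of $a_z$, and let $\Lambda=\log(a_{1-z}/a_z)$ there.
If either saturation is $0$ or $1$, then $|\Lambda|\ge\eta:=|p_1-p_0|$
everywhere on $A$. Otherwise, let $2\eta>0$ be the absolute log odds ratio of
$p_0$ and $p_1$. Flipping the first coordinate of $w$ changes $\Lambda(w)$ by
$\pm2\eta$ and changes every $P_c(w)$ by a bounded factor. Replace $A$ by
$A\cap\{|\Lambda|\ge\eta\}$ if this keeps half of its $a_z$-mass, and otherwise
by the flip of $A\cap\{|\Lambda|<\eta\}$. In every case the resulting set lies
in $\{|\Lambda|\ge\eta\}$. Split it by the sign of $\Lambda$, and let $A'$ be
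the part with larger $a_z$-mass. Then
$|a_O(A')|\ge(1-e^{-\eta})a_z(A')\gtrsim a_z(A)$, as required.
\end{proof}

\subsection{Proof of the asymptotic theory}

We use the following facts about types \citep[Section~11.1]{Cover2006}. A
sequence of $\ell$ independent draws from a law $\Pi$ on $v$ letters has at most
$(\ell+1)^v$ possible empirical laws, called types. Each type $T$ has
probability between $(\ell+1)^{-v}e^{-\ell\KL(T\|\Pi)}$ and
$e^{-\ell\KL(T\|\Pi)}$.

We also need a lower bound for a given weight. Partition the units into groups
$K$, and put $S_K=N^{-1}\sum_{u\in K}\beta_u$. Let $Y_u\equiv\xi_K$ on $K$, and
average the mean squared error over independent uniform signs $\xi_K$. This
shows that the worst-case risk of $\hat\tau_{\mathrm H}$ is at least
\begin{equation}\label{eq:groups}
\sum_K\E\bigl(S_K/S-|K|/N\bigr)^2 .
\end{equation}
The same bound holds for $\hat\tau_{\mathrm{LW}}$ with $S$ replaced by $1$.

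\subsubsection{Proof of Theorem~\ref{thm:few}}

\begin{proof}
\textbf{Part (i).} Let $x_j$ and $y_j$ be the probabilities of exactly $j$ ones
under $\phi_z^d$ and $\phi_{1-z}^d$. A set containing a fraction $f$ of the
vectors with $j$ ones has probabilities $fx_j$ and $fy_j$, and
$f^2x_j^2/(1+mfy_j)$ increases with $f$. Splitting $B$ according to $j$
therefore gives
\[
\max_j\frac{x_j^2}{1+my_j}\le\varepsilon^2
\le(d+1)^2\max_j\frac{x_j^2}{1+my_j}.
\]
The type bounds now give $\varepsilon^2/n=N^{-\zeta_z+o(1)}$, and the lower
bounds follow from \eqref{eq:within}.

Let $\beta'$ be the second term of \eqref{eq:hybrid}. Then $\nu=\mu$, so
\eqref{eq:hybrid} is unbiased. Put $\omega=P(C=z\mathbf 1)$, which is
$N^{-o(1)}$ by \eqref{eq:product} and $k=o(\log N)$. We have
\[
\E\beta'^2\le1/\omega\le2m\varepsilon^2/\omega,\qquad
\E\bigl[\E(\beta'\mid C)^2\bigr]=\mu(\Omega)^2/\omega\le4\varepsilon^2/\omega .
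\]
So \eqref{eq:risk} is $N^{o(1)}\varepsilon^2/n$. For $\tau_O$, subtract the two
estimators.

\medskip\noindent
\textbf{Part (ii).} We have $\zeta_z=\min_q\max\{f_1(q),f_2(q)\}$, where
\begin{align*}
f_1(q)&=\alpha+2\gamma\kl(q\|p),\\
f_2(q)&=1+2\gamma\kl(q\|p)-\gamma\kl(q\|p')=1-\gamma D+\gamma\kl(q\|\bar q).
\end{align*}
These functions are strictly convex, with minima $\alpha$ at $p$ and
$1-\gamma D$ at $\bar q$. Thus $\zeta_z\ge\alpha$, with equality exactly when
$f_2(p)\le f_1(p)$, that is, when $\gamma\ge\gamma_+$. Likewise
$\zeta_z\ge1-\gamma D$, with equality exactly when
$f_1(\bar q)\le f_2(\bar q)$, that is, when $\gamma\le\gamma_-$.

\medskip\noindent
\textbf{Part (iii).} Use the network $G_{(d)}$. The IPT and MRN weights on it
are at most $2/\pi_z$, so $S\to1$ in probability by Lemma~\ref{lem:var}. In a
cluster assigned $1-z$, the IPT weight of a clique is zero. By the inequality of
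arithmetic and geometric means, its MRN weight has conditional mean
$\lesssim\sum_w\{\phi_0^d(w)\phi_1^d(w)\}^{1/2}\to0$. Isolated units form a
vanishing fraction of each cluster. Take the clusters as groups in
\eqref{eq:groups}. Given that cluster $K$ is assigned $1-z$, we have
$S_K/S=o_P(1/n)$. So every term is $\gtrsim n^{-2}$ for large $N$, and the risk
is $\gtrsim1/n$. This suffices because $\zeta_z>\alpha$.

For CRN, the minimizer $q^*$ of $\max(f_1,f_2)$ lies strictly between $p$ and
$\bar q$, and satisfies $f_1(q^*)=f_2(q^*)$. Equivalently,
$\gamma\kl(q^*\|p')=1-\alpha$. Move slightly from $q^*$ toward $\bar q$ to a
point $q$ with $f_2(q)<\zeta_z$ and $\gamma\kl(q\|p')<1$, and put
$j=\lfloor qd\rfloor$. Take the cliques and the isolated units as groups.

With probability $\gtrsim y_j$, a given clique $K$ has $j$ treated units and
lies in a cluster assigned $1-z$. Its weight is then $x_j/y_j=N^{b+o(1)}$, where
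$b=\gamma\{\kl(q\|p')-\kl(q\|p)\}\in(0,1)$. Given $\mathbf C$ and $W_K$, all
other weights have mean one. So for large $N$ the conditional mean of $S$ is at
most $2$, and $S\le4$ with conditional probability at least $1/2$. On that event
$S_K/S-d/N\ge dx_j/(8Ny_j)$. Summing over the cliques bounds \eqref{eq:groups}
below by a constant times $x_j^2/(Ny_j)=N^{-f_2(q)+o(1)}$.

Both arguments also apply with $S$ replaced by $1$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:family}}

Fix $r\ge1$ and $0<\gamma'<\gamma$. Put $s=\gamma'/r$ and
$\ell=\lfloor s\log N\rfloor$, and let $G(r,\gamma')$ be the block network whose
profile consists of $\ell$ copies of $r$. It belongs to $\mathcal G(d,d)$ for
large $N$, and $1-\kappa\le\ell/n+r/m$. The \emph{type} of a clique is the
empirical law of its $\ell$ pairs $(C_i,W_i)$. Write $g=\gamma'\Gamma_r$. ``With
high probability'' means with probability tending to one.

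\begin{lemma}[Types that occur]\label{lem:types}
On $G(r,\gamma')$, the following hold with high probability for each fixed
$\eta>0$.
\begin{enumerate}
\item[(i)] No clique has a type $T$ with $g(T)\ge1+\eta$.
\item[(ii)] If $T_N\ll\Pi_r$ are types converging to a law $T$ with $g(T)<1$,
then the number of cliques of type $T_N$ is at least half its mean, and these
cliques lie in at most $N^{1-g(T)+\eta}$ blocks.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:family}]
\textbf{Part (i).} Choose $\eta>0$ with $\gamma/\gamma(\bQ)<1-2\eta$. For large
$N$, every profile satisfies
\[
\sum_iV(Q_{r_i})\le(1-2\eta)\log N,\qquad
\sum_iU(Q_{r_i})\le(1-2\eta)\log n .
\]
Under $Q=\bigotimes_iQ_{r_i}$, the variables
$\Lambda_i=\log(Q_{r_i}/\Pi_{r_i})$ are independent, have means $V(Q_{r_i})$,
and are bounded above by a constant $M\ge0$. Since $\E_Qe^{-\Lambda_i}\le1$ and
$x^2\le e^{-x}$ for $x\le0$, we have $\E_Q\Lambda_i^2\le M^2+1$. Taylor's theorem
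gives $\log\E_Qe^{t\Lambda_i}\le tV(Q_{r_i})+M't^2$ for $0\le t\le1$, where $M'$
is a constant. For a small fixed $t$ and some $\delta>0$,
\[
Q\Bigl(\sum_i\Lambda_i>(1-\eta)\log N\Bigr)
\le e^{-t\eta\log N+M't^2d}\le N^{-\delta}.
\]
The same argument applies to the log likelihood ratios of the $C$-marginals,
with $U$ and $\log n$ in place of $V$ and $\log N$.

Write $\beta=\beta^{\bQ}$, and note that $\E[\beta\mid C=c]=Q_C(c)/P(C=c)$. By
\eqref{eq:product}, after decreasing $\delta$ if necessary, the event
\[
F=\{\beta\le2N^{1-\eta},\ \E[\beta\mid C]\le2n^{1-\eta}\}
\]
satisfies $\E[\beta1_{F^c}]=Q(F^c)\le2N^{-\delta}$. Let
$X_u=\beta_uY_u1_{F_u}$. Since $\E\beta=1$, we have $\E X_u^2\le2N^{1-\eta}$ and
$\E[\E(X_u\mid\mathbf C)^2]\le2n^{1-\eta}$. Unbiasedness and
Lemma~\ref{lem:var} give
\[
\E|\hat\tau_{\mathrm{LW}}-\tau_z|
\le4N^{-\delta}+\bigl(2dN^{-\eta}+8d^2n^{-\eta}\bigr)^{1/2}.
\]
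Taking $Y\equiv1$ gives the same bound for $\E|S-1|$. Finally,
$|\hat\tau_{\mathrm H}|\le1$ and
$\hat\tau_{\mathrm H}=\hat\tau_{\mathrm{LW}}+\hat\tau_{\mathrm H}(1-S)$, so
$(\hat\tau_{\mathrm H}-\tau_z)^2\le2|\hat\tau_{\mathrm{LW}}-\tau_z|+2|S-1|$.

\medskip\noindent
\textbf{Part (ii).} Choose $r$ with $\gamma\Gamma_r(Q_r)>1$, and let
$\mathcal T$ be the set of laws $T\ll Q_r$. A clique has positive weight only if
its type is in $\mathcal T$.

Suppose first that $Q_r$ minimizes $\Gamma_r$ over $\mathcal T$. Choose
$\gamma'<\gamma$ with $g(Q_r)>1$. By Lemma~\ref{lem:types}(i), all clique
weights on $G(r,\gamma')$ vanish with high probability. With outcomes equal to
one on cliques and zero elsewhere, the mean squared error tends to one.

Otherwise choose $\gamma'<\gamma$ with $\min_{\mathcal T}g<1<g(Q_r)$, and again
use $G(r,\gamma')$. Put $I(T)=s\KL(T\|Q_r)$. Let $T^\circ$ minimize $I$ over
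$\{T\in\mathcal T:g(T)\le1\}$, and let $I^\circ=I(T^\circ)>0$. Then
$g(T^\circ)=1$, because otherwise a small step toward $Q_r$ would reduce $I$.

Let $S^T$ be the contribution to $S$ from cliques of type $T\in\mathcal T$. Its
mean is $\kappa$ times the probability of type $T$ under $\ell$ draws from
$Q_r$, so $\E S^T=N^{-I(T)+o(1)}$ uniformly in $T$. Fix a small $\eta>0$. By
compactness there is $\eta'>0$ such that $I\ge I^\circ-\eta$ on
$\mathcal T\cap\{g\le1+\eta'\}$. Lemma~\ref{lem:types}(i) and Markov's
inequality give
\[
\sum_TS^T\le N^{-I^\circ+2\eta}\quad\text{with high probability}.
\]

Now move $T^\circ$ slightly toward a minimizer of $g$ over $\mathcal T$. This
gives $T\in\mathcal T$ with $1-\eta<g(T)<1$ and $I(T)<I^\circ+\eta$. Choose
types $T_N\in\mathcal T$ converging to $T$. Since $\mathbf C$ is exchangeable,
the weight of a clique depends only on its type. By
Lemma~\ref{lem:types}(ii), with high probability
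$S^{T_N}\ge N^{-I^\circ-2\eta}$, and this contribution comes from at most
$N^{2\eta}$ blocks. One block then carries a fraction at least $N^{-6\eta}$ of
the total clique weight.

In \eqref{eq:groups}, let the clique units of each block form one group, and let
all isolated units form another. With high probability some group has
$S_K/S\ge N^{-6\eta}/2$. Every group has $|K|/N\le\ell/n+r/m$, which is
$o(N^{-6\eta})$ for small $\eta$. So the risk is at least $N^{-13\eta}$ for large
$N$, and $\eta$ is arbitrarily small. Changing the weights by bounded factors
changes $S_K/S$ by a bounded factor and preserves zero weights, which proves the
last claim.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:threshold}}

\begin{proof}
Part (i) is Proposition~\ref{prop:family}(i) applied to $\bQ^*$.

For part (ii), take $z\in\{0,1\}$ with $\gamma>\gamma_z^*$. Choose
$\gamma'\in(\gamma_z^*,\gamma)$ and an $r$ attaining the supremum in
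\eqref{eq:gammastar}, and use $G(r,\gamma')$. Then $g\ge\gamma'/\gamma_z^*>1$ on
$\mathcal Q_r$. By compactness there is $0<\eta<\|\phi_0^r-\phi_1^r\|_1$ such
that
\[
T\ll\Pi_r,\quad\|T_W-\phi_z^r\|_1\le\eta\quad\Longrightarrow\quad
g(T)\ge1+\eta .
\]
Let $A$ be the event that the empirical law of $W_1,\dots,W_\ell$ is within
$\eta$ of $\phi_z^r$ in this norm. The law of large numbers gives $a_z(A)\to1$
and $a_{1-z}(A)\to0$. By Lemma~\ref{lem:types}(i), with high probability no
clique has $W_K\in A$.

Consider the two outcome tables equal to $1\{W_K\in A\}$ and to
$-1\{W_K\in A\}$ on every clique $K$, and to zero elsewhere. They produce the
same data when no clique has $W_K\in A$. For both $\tau_z$ and $\tau_O$, their
estimands are $\pm v$ with $|v|\to1$. Since
$\{(x-v)^2+(x+v)^2\}/2\ge v^2$ for every $x$, any estimator has mean squared
error at least $1-o(1)$ under one of the two tables.
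\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:pure}}

\begin{proof}
\textbf{Part (i).} The target is a point mass at $\mathbf 0$, so the maximum
defining $\Psi_0$ is attained at $A=\{\mathbf 0\}$. Here
$P_c(A)=\exp(-\lambda\sum_ir_ic_i)$. Let $h_*=\min_{\br}h(A)$, so that
$1/\Psi_0=1+nh_*/(1-h_*)$. Every profile has
$1-h(A)\le1/(1+me^{-\lambda d})$, and the profile $(d)$ attains this up to a
constant. Hence $1-h_*=N^{-(1-\alpha-\gamma\lambda)_++o(1)}$.

For the profile consisting of $d$ ones, the type bounds and \eqref{eq:product}
give $h(A)=N^{-\chi+o(1)}$. For any other profile, let $q$ attain $\chi$, and
change the law of $C$ to independent Bernoulli$(q)$ variables. Under the new
law, Markov's inequality shows that $\sum_ir_iC_i\le qd+1$ with probability at
least $1/(d+1)$. By Hoeffding's inequality, the log likelihood ratio against
independent Bernoulli$(\pi_1)$ variables exceeds $d\kl(q\|\pi_1)+d^{2/3}$ with
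probability $o(1/d)$. So under the design,
\[
P\Bigl(\sum_ir_iC_i\le qd+1\Bigr)\ge N^{-\gamma\kl(q\|\pi_1)+o(1)}
\]
uniformly over profiles. This gives $h(A)\ge N^{-\chi+o(1)}$, and hence
$h_*=N^{-\chi+o(1)}$. Since $\chi=0$ whenever $\gamma\lambda\le1-\alpha$, we
obtain $\Psi_0=N^{-\zeta+o(1)}$. Now apply Theorem~\ref{thm:finite}.

\medskip\noindent
\textbf{Parts (ii) and (iii).} A law $Q\in\mathcal Q_r$ is determined by
$q=Q_C(1)$, and has $U=\kl(q\|\pi_1)$ and $V=U+r\lambda q$. For fixed $q$,
$\Gamma_r$ is nonincreasing in $r$, which proves (ii).

At $r=1$, IPT, MRN and CRN have $q=0$, $q=q_M$ and $q=\pi_1$. At $q_M$ we have
$V=-\log(1-\pi_1p_1)$, so the hypothesis of (iii) says that $U/\alpha>V$ there.
Thus $\Gamma_1$ is strictly decreasing at $q_M$. At $\pi_1$ we have
$V>U/\alpha$, and $\Gamma_1$ is strictly increasing. By convexity, every
minimizer lies in $(q_M,\pi_1)$, which excludes all three weights.
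\end{proof}

\subsection{Proof of auxiliary lemmas}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Suppose functions $f_u$ have independent inputs, and each input is used by at
most $M$ of them. In the orthogonal Hoeffding decomposition, each nonempty set
of inputs carries a component of at most $M$ of the $f_u$. The Cauchy--Schwarz
inequality gives $\Var(\sum_uf_u)\le M\sum_u\Var f_u$.

Given $\mathbf C$, this applies to the $X_u$ with $M=d$, because the network is
undirected. That yields the first term. Next let $f_u=\E[X_u\mid\mathbf C]$.
Each $C_i$ is used by at most $M=md$ of these functions, which yields the second
term under Bernoulli cluster randomization.

Under complete randomization, we use that the random transposition walk on $n$
points has spectral gap $2/n$ \citep{Diaconis1981}. For every function $f$ of
$\mathbf C$ this gives
\[
\Var f\le\frac1{2n}\sum_{i<j}\E(f-f^{ij})^2,
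\]
where $f^{ij}$ is $f$ evaluated after swapping $C_i$ and $C_j$. A swap affects
at most $2M$ of the $f_u$. Each $f_u$ is affected by at most $kn$ swaps, and
$\E(f_u-f_u^{ij})^2\le4\Var f_u$. The Cauchy--Schwarz inequality then gives
$\Var(\sum_uf_u)\le4kM\sum_u\Var f_u$. The law of total variance completes the
proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
We first show that every event $A$ satisfies
\begin{equation}\label{eq:transfer}
a_z(A)^2\le\varepsilon^2\{1+mP_c(A)\}.
\end{equation}
The laws $a_z$ and $P_c$ agree on the coordinates in clusters with $c_i=z$.
Integrate $1_A$ over those coordinates, and regard the result as a function
$f:\{0,1\}^d\to[0,1]$ by adding unused coordinates. Its means under $\phi_z^d$
and $\phi_{1-z}^d$ are $a_z(A)$ and $P_c(A)$. By \eqref{eq:eps} and Jensen's
inequality,
\[
a_z(A)=\int_0^1\phi_z^d(f>x)\,dx
\le\varepsilon\int_0^1\sqrt{1+m\phi_{1-z}^d(f>x)}\,dx
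\le\varepsilon\sqrt{1+mP_c(A)} .
\]

For $A=\{L_c>t\}$ we have $P_c(A)\le a_z(A)/t$, so \eqref{eq:transfer} gives
$a_z(L_c>t)\le\varepsilon+m\varepsilon^2/t$. This is at most $2m\varepsilon^2/t$
when $t\le m\varepsilon$, and $t=m\varepsilon$ gives the first claim. The sum in
the second claim is the mean of $L_c1\{L_c\le m\varepsilon\}$ under $a_z$. It is
at most
\[
\int_0^{m\varepsilon}\min\{1,2m\varepsilon^2/t\}\,dt
\le2m\varepsilon^2\Bigl(1+\log_+\frac1{2\varepsilon}\Bigr)
\le m\varepsilon^2(2+\log m),
\]
where the last step uses $\varepsilon^2\ge1/(2m)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
Suppose $M$ signs are observed. The beta posterior gives $\theta$ an expected
posterior variance of $2/\{3(M+2)\}$, and $\E(1-\theta^2)=2/3$. The expected
posterior variance of the average is therefore
\[
\frac1{s^2}\left\{\frac{2(s-M)^2}{3(M+2)}+\frac{2(s-M)}3\right\}
=\frac{2(s+2)}{3s^2}\cdot\frac{s-M}{M+2}.
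\]
This is convex in $M$. By Jensen's inequality its mean is at least
$2(1-\rho)/\{3(s\rho+2)\}$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:types}]
Only types $T\ll\Pi_r$ can occur, and there are $N^{o(1)}$ of them. By the type
bounds and \eqref{eq:product}, a given clique has type $T$ with probability
$N^{-sV(T)+o(1)}$. The cluster assignments of a given block have type $T_C$ with
probability $N^{-sU(T)+o(1)}$. Both estimates are uniform in $T$. If $Z_T$ is
the number of blocks containing a clique of type $T$, then
\[
\E Z_T\le N^{\min\{\alpha-sU(T),\,1-sV(T)\}+o(1)} .
\]
Recall that $g=s\max(U/\alpha,V)$. The minimum in the exponent is at most
$-\alpha\eta$ when $g(T)\ge1+\eta$, and a union bound proves (i). It is at most
$1-g(T)$ when $g(T)<1$, so Markov's inequality proves the bound on the number of
blocks in (ii).

For the number of cliques, let $X_u$ be the indicator that the clique of $u$ has
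type $T_N$, divided by the probability of that event. Set $X_u=0$ for isolated
units. For $u$ in a clique, $\E X_u^2=N^{sV(T)+o(1)}$. By symmetry,
$\E[X_u\mid\mathbf C]$ is the indicator that the block's cluster assignments
have type $(T_N)_C$, divided by the probability of that event. Its second moment
is $N^{sU(T)+o(1)}$. Since $g(T)<1$, we have $sV(T)<1$ and $sU(T)<\alpha$.
Lemma~\ref{lem:var} shows that the variance of $N^{-1}\sum_uX_u$ tends to zero,
while its mean is $\kappa\to1$. Chebyshev's inequality completes the proof.
\end{proof}

\end{document}
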